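# MATCHING THE BEST LIPSCHITZ RIDGE EXPANSION IN POLYNOMIAL TIME FROM PAIRED OBSERVATIONS UNDER A PRODUCT MEASURE

Claude

*Autonomous unpublished manuscript*

*A substitute for the greedy step of projection pursuit is given which needs only averages and eigenvectors. It applies when the design measure is standard Gaussian or a known product measure on a cube, and a bounded response can be observed at random pairs of points with some coordinates in common. For an arbitrary regression function on $R^d$ it gives an estimate whose $L_2$ error is, with high probability, within $\varepsilon$ of that of the best sum of $k$ ridge functions with Lipschitz constant $L$. The time is polynomial in $d,k,L$ and $1/\varepsilon$. This estimate is a product of matrices. In the Gaussian case, two rounds of observations give an equally accurate ridge expansion of length $\exp(O(\log^2(2kL/\varepsilon)))$, in time polynomial in $d$ and this bound.*

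**1. Introduction.** Let $f(x)=E(Y\mid X=x)$, where $X$ has distribution $P$ on $R^d$, and let $\|\ \|$ and $(\ ,\ )$ refer to $L_2(P)$. We ask how much computation is needed to approximate $f$ as well as can be done by a sum

$$F(x)=\sum_{j=1}^k g_j(a_j^tx),\qquad |a_j|=1,\tag{1}$$

whose directions $a_j$ and profiles $g_j$ are all optimized together.

EXAMPLE. Projection pursuit regression [8] fits (1) with free profiles. A network with one hidden layer fits it with profiles derived from a fixed activation function. Greedy methods avoid the joint optimization by adding one term at a time. Jones [11] proved that a relaxed greedy method has error $O(1/\sqrt n)$ after $n$ terms when $f$ has an integrable Fourier transform; see [4] for sigmoidal networks and [16] for faster rates. These theorems count terms and not operations. Each term still requires a global nonconvex search, which is NP-hard for general designs [1], as is the joint fit [12].

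We show that the accuracy of the joint fit can be reached in polynomial time. We assume that $Y$ is bounded, that $P$ is Gaussian or a known product measure on a cube, and that the profiles are Lipschitz (Theorem 2). For Gaussian $P$ and $f$ with square-integrable gradient, the profiles may be any square-integrable functions. No model for $f$ is assumed. The method also competes with Barron's Fourier class, and for that class it covers the uniform distribution on a ball.

Observations are taken in pairs, as in the estimation of sensitivity indices [17]. Each point has distribution $P$, and all points for Theorem 2 can be drawn in advance. Some departure from independent sampling appears unavoidable. Under a standard assumption on lattice problems, one slightly perturbed cosine ridge function cannot be learned in polynomial time from independent Gaussian samples [18].

The estimate of Theorem 2 is quickly evaluated, but it is not of the form (1). For Gaussian $P$, Theorem 3 gives an estimate of that form. Its length is independent of $d$, but its length and cost are quasi-polynomial in $kL/\varepsilon$.

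The closest result known to us is in [6]. For Gaussian $P$ and chosen observation points, it competes with regular functions of a few projections. Its time is polynomial in $d$ but exponential in a power of $L/\varepsilon$, even for one neuron. The polynomial-time methods of [5] and [7] assume that $f$ is itself a network. The method of [9] learns noiseless functions of a fixed number of halfspaces on the discrete cube.

Several ingredients are borrowed. Lemma 1 combines the successive singular value decompositions of [15] with the two-point estimator of [13]. Related principal component schemes appear in [14], and a sweep of the same kind is used in [2] to learn quantum states from copies. The recursion in Theorem 1 is that of [11], in the form used in [19] and [20]. The functional in Lemma 2 is the product test of [10], used here when its value is small. The reduction of dimension in Theorem 3 follows [6].

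**2. Preliminaries.** We assume $|Y|\le1$. An observation at $x$ is a draw from the law of $Y$ given $X=x$, and different observations are independent given their points. Exact evaluation of a known $f$ is a special case.

Let $P=P_1\times\cdots\times P_d$. We suppose that each $P_i$ has all moments, that we can sample from it, and that its orthonormal polynomials are given. Time counts observations, random draws and operations on real numbers, including elementary functions. Diagonalizing an $s\times s$ Hermitian matrix is charged $O(s^3)$. Throughout, $0<\varepsilon,\delta,\eta<1$ and $k,m,K,L\ge1$, and $C$ denotes absolute constants.

DEFINITION. To obtain a *pair of order* $j$, $1\le j<d$, draw independently $X,X'$ from $P_1\times\cdots\times P_j$ and $Z$ from $P_{j+1}\times\cdots\times P_d$. Then observe $Y$ at $(X,Z)$ and $Y'$ at $(X',Z)$. A *paired design* consists of independent pairs of each order, together with independent single observations at points drawn from $P$.

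Fix $m$. Let $V_i\subset L_2(P_i)$ be the polynomials of degree at most $m$, and put $V=V_1\otimes\cdots\otimes V_d$.

DEFINITION. A function $F\in V$ has *rank at most* $K$ if, for each $j<d$, it is a sum of $K$ products $u(x_1,\dots,x_j)\,v(x_{j+1},\dots,x_d)$.

Let $\mathscr R_{k,m}$ be the set of sums (1) whose profiles are polynomials of degree at most $m$. The identity $g(s+t)=\sum_{i\le m}s^ig^{(i)}(t)/i!$ shows that each $F\in\mathscr R_{k,m}$ has rank at most $k(m+1)$. Also, $F$ and its partial derivatives of all orders span a space of dimension at most $k(m+1)$. Neither bound involves the size of the coefficients.

A *matrix product of width* $r$ is a function $A_1(x_1)\cdots A_d(x_d)$. Here $A_i$ has at most $r$ rows and columns, its entries lie in $V_i$, $A_1$ is a row and $A_d$ is a column. Widths add under linear combination. The inner product of two matrix products is $\prod_i\int A_i\otimes B_i\,dP_i$, so it is computable in polynomial time. The same terminology and facts apply to complex arrays, with indices in place of the $x_i$.

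**3. Convergence results.**

LEMMA 1. *From a paired design with $O(d^6m^2/(\delta\eta^8))$ observations one can compute, in time polynomial in $d,m,1/\eta,1/\delta$, a matrix product $G\in V$ of width at most $12d/\eta^2$ with the following properties. With probability at least $1-\delta$,*

$$\|G\|\le2,\qquad |(f-G,G)|\le\eta\|G\|,\tag{2}$$

*and, simultaneously for all $K$ and all $F\in V$ of rank at most $K$,*

$$|(f-G,F)|\le\eta\sqrt K\,\|F\|.\tag{3}$$

The construction passes once through the coordinates. Its bases are exactly orthonormal in $L_2(P)$, whatever the data. For this reason sampling errors are not amplified from one coordinate to the next.

PROOF. Put $\tau=\eta^2/(12d)$ and $\nu=\lceil d(m+1)^2/(\delta\tau^4)\rceil$. Take $\nu$ pairs of each order and $\nu$ single observations. Start with $W_1=V_1$.

Suppose that $j<d$ and that $W_j\subset V_1\otimes\cdots\otimes V_j$ has an orthonormal basis $w_1,\dots,w_s$ with $s\le(m+1)/\tau$. For $u\in W_j$ define

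$$(T_ju)(z)=\int f(x,z)u(x)\,d(P_1\times\cdots\times P_j)(x).$$

Let $\rho$ be the matrix with entries $(T_jw_a,T_jw_b)$. It is nonnegative definite, and Bessel's inequality gives $\operatorname{tr}\rho\le\|f\|^2\le1$. For a pair of order $j$,

$$E[YY'w_a(X)w_b(X')]=\rho_{ab},\qquad E\big[(YY'w_a(X)w_b(X'))^2\big]\le1.$$

The second relation uses the independence of $X$ and $X'$.

Average these products over the $\nu$ pairs of order $j$, and symmetrize, to obtain $\hat\rho$. Conditionally on the earlier stages, the expected squared Frobenius norm of $\hat\rho-\rho$ is at most $s^2/\nu$. Hence $\hat\rho-\rho$ has operator norm at most $\tau$, except with probability $\delta/d$.

Write $W_j=U_j\oplus D_j$, where $U_j$ corresponds to the eigenvalues of $\hat\rho$ that are at least $2\tau$. Outside the exceptional event, $\|T_ju\|^2\ge\tau\|u\|^2$ on $U_j$. Therefore

$$\dim U_j\le1/\tau,\qquad \|T_ju\|^2\le3\tau\|u\|^2\quad(u\in D_j).\tag{4}$$

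If the dimension bound fails, stop and return 0. Otherwise put $W_{j+1}=U_j\otimes V_{j+1}$ and continue.

Let $Q$ be the orthogonal projection onto $W_d$. Estimate each coefficient $(f,w_a)$ of $Qf$ by averaging $Yw_a(X)$ over the single observations, and call the resulting function $G$. Conditionally on $W_d$, we have $E\|G-Qf\|^2\le(m+1)/(\tau\nu)$. So $\|G-Qf\|\le\tau$, except with probability $\delta/d$.

The basis of $U_j$ is obtained from that of $U_{j-1}$ on multiplication by a matrix with entries in $V_j$. Thus $G$ is a matrix product of width at most $1/\tau$, and every step takes polynomial time.

Suppose that none of the $d$ exceptional events occurs. Then (2) holds, because $(f-G,G)=(Qf-G,G)$. For (3), use the orthogonal decomposition

$$V=W_d\oplus\bigoplus_{j<d}\left(D_j\otimes V_{j+1}\otimes\cdots\otimes V_d\right).$$

It gives $F=QF+\sum_{j<d}F_j$, where $F_j$ is obtained by projecting $F$ onto $D_j$ in the first $j$ variables. This operation does not increase the number of products needed at the $j$th split. Hence $F_j$ has a singular value decomposition $\sum_a\sigma_au_av_a$ with at most $K$ terms, with unit vectors $u_a\in D_j$ and $v_a$. By (4),

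$$|(f,F_j)|\le\sum_a\sigma_a\|T_ju_a\|\le\sqrt{3\tau K}\,\|F_j\|.$$

Since $\sum\|F_j\|^2\le\|F\|^2$,

$$|(f-Qf,F)|\le\sum_{j<d}|(f,F_j)|\le\sqrt{3\tau Kd}\,\|F\|=\tfrac12\eta\sqrt K\,\|F\|.$$

Finally $\|G-Qf\|\le\tau\le\eta/2$, which gives (3). □

Up to a small additive error, $G/\|G\|$ is as well correlated with $f$ as any unit vector of rank at most $K$. It can therefore replace the global search in a relaxed algorithm.

We state this for a general loss $\ell(x,y,t)$, convex in $t$. Assume that $E|\ell(X,Y,0)|<\infty$, and that $\ell'=\partial\ell/\partial t$ is computable, is bounded by 1 in absolute value and is $\Lambda$-Lipschitz in $t$. Put $\mathscr L(F)=E\,\ell(X,Y,F(X))$.

THEOREM 1. *Let $M>0$ and $n\ge1$. Under these assumptions one can compute $f_n$ from a paired design, in time polynomial in $d,m,K,n,1/\delta$, such that with probability at least $1-\delta$*

$$\mathscr L(f_n)\le\mathscr L(F)+\frac{8\Lambda M^2+2M}{n}$$

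*for all $F\in V$ of rank at most $K$ with $\|F\|\le M$.*

PROOF. Start with $f_0=0$ and put $\eta=1/(n\sqrt K)$. At stage $i=0,\dots,n-1$, let $r_i$ be the regression function of the response $-\ell'(x,Y,f_i(x))$. Apply Lemma 1 to this response, with fresh observations and failure probability $\delta/n$, and call the output $G_i$. Put

$$\phi_i=MG_i/\|G_i\|,\qquad f_{i+1}=(1-\alpha_i)f_i+\alpha_i\phi_i,\qquad \alpha_i=\frac2{i+2},$$

with $\phi_i=0$ if $G_i=0$. By (2) and (3),

$$(r_i,\phi_i)\ge M(\|G_i\|-\eta)\ge(r_i,F)-2M/n.$$

Convexity gives $(r_i,F-f_i)\ge\mathscr L(f_i)-\mathscr L(F)$. Since $\|\phi_i-f_i\|\le2M$, we also have

$$\mathscr L(f_{i+1})\le\mathscr L(f_i)-\alpha_i(r_i,\phi_i-f_i)+2\Lambda M^2\alpha_i^2.$$

Thus $\Delta_i=\mathscr L(f_i)-\mathscr L(F)-2M/n$ satisfies $\Delta_{i+1}\le(1-\alpha_i)\Delta_i+2\Lambda M^2\alpha_i^2$. As $\alpha_0=1$, induction gives $\Delta_i\le8\Lambda M^2/(i+2)$ for $i\ge1$. □

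A second lemma is needed to recover ridge functions from a matrix product. Regard $\psi\in(\mathbb C^2)^{\otimes N}$, with its Euclidean norm, as an $N$-linear form $\psi(v_1,\dots,v_N)$. On the tensor product of two copies of this space, let $\pi_i$ exchange the two $i$th factors. Then $S=\prod_i(I+\pi_i)/2$ is an orthogonal projection. Put

$$\Phi(\psi)=\|S(\psi\otimes\psi)\|^2.$$

For $J\subset\{1,\dots,N\}$, let $\psi_J$ be $\psi$ arranged as a matrix, with the indices in $J$ labelling the rows. Expanding the product that defines $S$ gives

$$\Phi(\psi)=2^{-N}\sum_J\operatorname{tr}\big[(\psi_J\psi_J^*)^2\big]\ge\min_J\|\psi_J\|_{\rm op}^4.\tag{5}$$

If $\psi$ is a matrix product of width $r$, then $S(\psi\otimes\psi)$ is one of width $r^2$. So $\Phi(\psi)$ is computable in polynomial time.

LEMMA 2. *Let $\psi$ be a unit vector, given as a matrix product of width $r$, and suppose $\Phi(\psi)\ge\lambda>0$. In time polynomial in $N$ and $r$ one can find unit vectors $v_1,\dots,v_N$ with*

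$$|\psi(v_1,\dots,v_N)|\ge\left(\frac{\lambda}{8N}\right)^{7\log(2/\lambda)}.$$

PROOF. We substitute one vector at a time and normalize after each substitution. The squared norm before normalization will be called the mass retained. The product of these masses is $|\psi(v_1,\dots,v_N)|^2$.

Write the current unit vector in singular value form,

$$\psi=\sqrt{1-q}\;e_0\otimes\varphi_0+\sqrt q\;e_1\otimes\varphi_1,\qquad 0\le q\le\tfrac12,$$

with $\varphi_1=0$ if $q=0$. We can pass to $\varphi_0$ and retain mass $1-q$. If $q>0$, we can also pass to $\varphi_1$ and retain $q$, or to $(\varphi_0+z\varphi_1)/\sqrt2$ with $z^3=1$ and retain $2q(1-q)\ge q$. Let $\mu$ be the largest value of $\Phi$ at these four alternatives.

Let $S'$ be the projection for the remaining factors, and put $b_{ij}=\|S'(\varphi_i\otimes\varphi_j)\|^2\le1$. Since $S'(\varphi_0\otimes\varphi_1)=S'(\varphi_1\otimes\varphi_0)$,

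$$\Phi(\psi)=(1-q)^2b_{00}+2q(1-q)b_{01}+q^2b_{11}.\tag{6}$$

For $q>0$, averaging over the three values of $z$ gives $(b_{00}+4b_{01}+b_{11})/4\le\mu$. Use this to eliminate $b_{01}$ from (6). The coefficient of $b_{11}$ becomes $q(3q-1)/2\le q^2/2$, and $0\le b_{11}\le\mu$. Hence

$$\Phi(\psi)\le w_0\Phi(\varphi_0)+w_1\mu,\qquad w_0=(1-q)(1-\tfrac32q),\quad w_1=2q-\tfrac32q^2.\tag{7}$$

Here $0<w_0\le1$, $w_1\le2q$ and $w_0+w_1=1-q/2$.

Put $\theta=\lambda/(8N)$ and proceed as follows.

(i) If $q<\theta$, pass to $\varphi_0$. By (6), $\Phi$ falls by at most $2\theta$.

(ii) If $q\ge\theta$ and $\mu\ge\frac98\Phi(\psi)$, pass to the alternative attaining $\mu$. The mass retained is at least $\theta$.

(iii) Otherwise pass to $\varphi_0$. By (7), $w_0\Phi(\varphi_0)\ge(w_0+q/4)\Phi(\psi)$. So $\Phi$ grows by a factor of at least $1+q/4$.

The value of $\Phi$ always stays between $\lambda/2$ and 1. Each step (i) therefore multiplies it by at least $1-1/(2N)$, and all such steps together by at least $1/2$. If there are $t$ steps (ii), it follows that

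$$(9/8)^t\prod_{\rm(iii)}(1+q/4)\le2/\lambda.$$

In particular $t\le9\log(2/\lambda)$. On $[0,\frac12]$ we have $1-q\ge(1+q/4)^{-6}$, by concavity of the logarithms and a check at the endpoints. The product of the masses is thus at least

$$(1-\theta)^N\,\theta^{9\log(2/\lambda)}\,(\lambda/2)^6\ge\theta^{13\log(2/\lambda)},$$

where we used $\theta\le1/(8N)$. Taking square roots completes the proof. □

**4. Applications to regression and neural networks.** We consider three choices of a measure $P$ and a class $\mathscr F$ of competitors.

(a) $P$ is standard Gaussian and $E|\nabla f|^2\le L^2$. The class $\mathscr F$ consists of all sums (1) of $k$ square-integrable ridge functions.

(b) $P$ is standard Gaussian or a known product measure on $[0,1]^d$, and $f$ is arbitrary. The class $\mathscr F$ consists of the sums (1) with $L$-Lipschitz profiles.

(c) $P$ and $f$ are as in (b). The class $\mathscr F$ consists of the real functions $\int e^{i\omega^tx}d\mu(\omega)$ with $\int(1+|\omega|)\,d|\mu|\le L$. In the bounds below we then take $k=1$.

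THEOREM 2. *Let $|Y|\le1$. In each of the cases* (a), (b), (c) *one can compute a matrix product $G$ from a paired design, in time polynomial in $d,k,L,1/\varepsilon,1/\delta$, such that with probability at least $1-\delta$*

$$\|f-G\|\le\inf_{F\in\mathscr F}\|f-F\|+\varepsilon.$$

PROOF. We first find $k'$ and $m$ such that

$$\inf_{F\in\mathscr R_{k',m}}\|f-F\|\le\inf_{F\in\mathscr F}\|f-F\|+3\varepsilon.\tag{8}$$

They will be bounded by polynomials in $k,L,1/\varepsilon$ and, only on the cube, $d$.

For Gaussian $P$, let $\Pi_m$ be the projection onto polynomials of total degree at most $m$. It maps $g(a^tx)$ to the truncated Hermite series of $g$, evaluated at $a^tx$. Also $\|u-\Pi_mu\|^2\le E|\nabla u|^2/(m+1)$. In case (a),

$$\|f-\Pi_mF\|^2=\|f-\Pi_mf\|^2+\|\Pi_m(f-F)\|^2\le\frac{L^2}{m+1}+\|f-F\|^2,$$

so $k'=k$ and $m=\lceil L^2/\varepsilon^2\rceil$ suffice.

In case (b), each $F\in\mathscr F$ is within $\varepsilon$ of $\mathscr R_{k,m}$. For Gaussian $P$ take $m=\lceil k^2L^2/\varepsilon^2\rceil$. On the cube take $m=\lceil CkL\sqrt d/\varepsilon\rceil$ and apply Jackson's theorem to each profile: an $L$-Lipschitz function on an interval of length $l$ is uniformly within $CLl/m$ of a polynomial of degree $m$.

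In case (c), deleting the frequencies $|\omega|>L/\varepsilon$ changes $F$ by at most $\varepsilon$. What remains lies in the closed convex hull of the functions $c\cos(\omega^tx+t)$ with $|c|\le L$ and $|\omega|\le L/\varepsilon$. By the theorem of [11], it is within $2L/\sqrt{k'}$ of a convex combination of $k'$ of them. Take $k'=\lceil4L^2/\varepsilon^2\rceil$ and apply (b) with Lipschitz constant $L^2/\varepsilon$. This proves (8).

Now apply Lemma 1, and put $K=k'(m+1)$. We need only consider $F\in\mathscr R_{k',m}$ with $\|F\|\le2$, since otherwise 0 is closer to $f$. For such $F$, (2) and (3) give

$$\|f-G\|^2\le\|f-F\|^2+2|(f-G,G-F)|\le\|f-F\|^2+8\eta\sqrt K.$$

Choose $\eta=\varepsilon^2/(8\sqrt K)$, use (8), and replace $\varepsilon$ by $\varepsilon/4$. □

Case (a) includes all networks with $k$ square-integrable hidden neurons, whatever their activation functions and weights. The condition $|Y|\le1$ may be weakened to $EY^4\le1$, because truncating $Y$ at level $1/\varepsilon$ changes $f$ by at most $\varepsilon$ in norm.

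Theorem 1 allows other design measures and other losses.

COROLLARY. (i) *Let $P$ and $\mathscr F$ be as in* (c), *and let $P'$ have a computable density $w\le D$ with respect to $P$. In time polynomial in $d,L,D,1/\varepsilon,1/\delta$ one can compute an estimate whose $L_2(P')$ error is, with probability at least $1-\delta$, within $\varepsilon$ of the best in $\mathscr F$.*

(ii) *Let $P$ be standard Gaussian and $Y=\pm1$. In time polynomial in $d,1/\varepsilon,1/\delta$ one can compute a randomized classifier whose error rate is, with probability at least $1-\delta$, within $\varepsilon$ of that of the best halfspace.*

*Both procedures use a paired design for $P$.*

PROOF. Let $c(t)$ be the point of $[-1,1]$ nearest to $t$. For (i), put $\ell_0(y,t)=(t-y)^2-(t-c(t))^2$. Its derivative in $t$ is $2(c(t)-y)$, and

$$(c(t)-y)^2\le\ell_0(y,t)\le(t-y)^2.$$

By the preceding proof, each member of $\mathscr F$ is within $\varepsilon/(2\sqrt D)$ in $L_2(P)$ of some $F\in\mathscr R_{k',m}$, with $k',m$ polynomially bounded. It is then within $\varepsilon/2$ of $F$ in $L_2(P')$, and $\|F\|\le L+1$. Apply Theorem 1 with $\ell=w\ell_0/(4D)$, $\Lambda=1$ and $M=L+1$. For polynomially large $n$,

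$$\|f-c(f_n)\|_{P'}^2\le\|f-F\|_{P'}^2+\varepsilon^2/4,$$

which proves (i).

For (ii), the function $\operatorname{sign}(a^tx-t)$ is within $\varepsilon$ of a ramp bounded by 1 with Lipschitz constant $\varepsilon^{-2}$. It is therefore within $2\varepsilon$ of a member of $\mathscr R_{1,m}$ of norm at most 1, where $m=\lceil\varepsilon^{-6}\rceil$. Apply Theorem 1 with $\ell=((t-y)^2+\varepsilon^2)^{1/2}$, $\Lambda=1/\varepsilon$ and $M=1$. If $e^*$ is the best error rate of a halfspace, we obtain $E|Y-f_n(X)|\le2e^*+4\varepsilon$. Predict $+1$ with probability $(1+c(f_n))/2$. The error rate is $E|Y-c(f_n)|/2\le e^*+2\varepsilon$. Now halve $\varepsilon$. □

Part (i) covers the uniform distribution on a ball. For the ball of radius $\sqrt d$, its density relative to the standard Gaussian is at most $(2e/d)^{d/2}\Gamma(d/2+1)\le3\sqrt d$.

We turn to estimates that are themselves ridge expansions. From here on $P$ is standard Gaussian. Write $H_\alpha$ for products of monic Hermite polynomials, so that $\|H_\alpha\|^2=\alpha!$. The operator $\Pi_m$ multiplies the width of a matrix product by at most $m+1$, since the running total of the degrees can be carried as an extra index.

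LEMMA 3. *Let $R$ be a polynomial of total degree at most $m$, given as a matrix product of width $r$, with $\|R\|\le2$. Suppose that $0<\beta<1$ and $(R,F)>\beta\|F\|$ for some $F\in\mathscr R_{k,m}$. Without knowing $F$, one can find in time polynomial in $d,m,r$ a function $\phi\in\mathscr R_{m+1,m}$ with $\|\phi\|\le1$ and*

$$|(R,\phi)|\ge\gamma=\exp\left(-C\log^2(2dkm/\beta)\right).$$

*The function $\phi$ is obtained both as a ridge expansion and as a matrix product of width at most $2(m+1)$.*

PROOF. Write $R=\sum R_\alpha H_\alpha$ and $F=\sum F_\alpha H_\alpha$. Put $K=k(m+1)$, $n=2dm^2$ and $N=dn$. Divide the $N$ factors of $(\mathbb C^2)^{\otimes N}$ into $d$ blocks of $n$. Its coordinates are then indexed by $B=(B_1,\dots,B_d)$ with $B_i\subset\{1,\dots,n\}$. With $\alpha_i=|B_i|$, define

$$\psi_B=\frac{n^{|\alpha|/2}R_\alpha}{\prod_i\binom n{\alpha_i}},\qquad \chi_B=n^{-|\alpha|/2}\alpha!\,F_\alpha.$$

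By carrying a count within each block, we obtain $\psi$ as a matrix product of width $r(m+1)$.

For $|\alpha|\le m$, the number $\kappa_\alpha=\alpha!\,n^{-|\alpha|}\prod_i\binom n{\alpha_i}$ lies between $1-m^2/(2n)\ge3/4$ and 1. Direct summation gives

$$\sum_B\psi_B\chi_B=(R,F),\qquad \|\psi\|^2=\sum\frac{\alpha!R_\alpha^2}{\kappa_\alpha},\qquad \|\chi\|^2=\sum\kappa_\alpha\alpha!F_\alpha^2.$$

Hence $\beta\le\|\psi\|\le3$ and $\|\chi\|\le\|F\|$.

Now $\alpha!F_\alpha=E\,\partial^\alpha F$. For any set $J$ of factors, the entries of $\chi_J$ are therefore of the form $E\,\partial^{\alpha'}\partial^{\alpha''}F$, up to scaling of rows and columns. Here $\alpha'$ depends on the row and $\alpha''$ on the column. The derivatives of $F$ span at most $K$ dimensions, so $\chi_J$ has matrix rank at most $K$. Consequently

$$\beta\|F\|<(R,F)\le\|\psi_J\|_{\rm op}\sqrt K\,\|F\|.$$

By (5), $\Phi(\psi/\|\psi\|)\ge(\beta/3)^4/K^2$. Lemma 2 now supplies unit vectors at which $|\psi|\ge8\gamma$, if $C$ is large enough.

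We next replace, block by block, all $n$ vectors of a block by a common vector

$$v(z)=e^{-|z|^2/(2n)}\,(1,z/\sqrt n),\qquad z\in\mathbb C.$$

With the other blocks fixed, $\psi$ is a symmetric $n$-linear form. Its value at $(v(z),\dots,v(z))$ is $p(z)e^{-|z|^2/2}$, where $p$ is a computable polynomial of degree at most $m$. Let $\mu=\max_z|p(z)|e^{-|z|^2/2}$.

Banach's theorem [3] states that the norm of a symmetric multilinear form on a real Hilbert space equals the supremum of its modulus at equal unit arguments. The complex case follows by taking real parts. So the current value of $|\psi|$ is at most

$$\sup_z|p(z)|\,(1+|z|^2/n)^{-n/2}.$$

The function $s^{-m}\max_{|z|=s}|p(z)|$ is nonincreasing in $s$. Since $n\ge2m$, both this supremum and $\mu$ are attained in the disc $|z|^2\le2m$. From $\log(1+t)\ge t-t^2/2$, the supremum is at most $e^{m^2/n}\mu=e^{1/(2d)}\mu$.

For fixed $z$, the entire function $w\mapsto p(z+w)e^{-\bar zw-|z|^2/2}$ is bounded by $\mu e^{|w|^2/2}$. Cauchy's estimate at $w=0$ shows that $|p(z)|e^{-|z|^2/2}$ is $2\mu$-Lipschitz. A grid search of mesh $1/(4d)$ over the disc therefore finds a value at least $(1-1/(2d))\mu$. Over all $d$ blocks, $|\psi|$ retains a fraction at least $e^{-1/2}/2>1/4$ of its value. We have thus found $\zeta\in\mathbb C^d$ with

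$$e^{-|\zeta|^2/2}\Big|\sum R_\alpha\zeta^\alpha\Big|\ge2\gamma.$$

The left side equals $|E\,Ru|$, where

$$u=e^{-|\zeta|^2/2}\sum_{|\alpha|\le m}\frac{\zeta^\alpha H_\alpha}{\alpha!},\qquad \|u\|\le1.$$

Let $\phi$ be whichever of the real and imaginary parts of $u$ gives the larger $|(R,\phi)|$. As $u$ is the truncation of a product, $\phi$ has width at most $2(m+1)$.

Finally, the terms with $|\alpha|=j$ in the sum form the coefficient of $t^j$ in $\exp(t\sum\zeta_ix_i-t^2\sum\zeta_i^2/2)$. So $\phi$ is a polynomial of degree at most $m$ in $s_1=(\operatorname{Re}\zeta)^tx$ and $s_2=(\operatorname{Im}\zeta)^tx$. Solving Vandermonde systems expresses it as a sum of polynomials in $s_1+ls_2$, $l=0,\dots,m$. Hence $\phi\in\mathscr R_{m+1,m}$. □

THEOREM 3. *Let $P$ be standard Gaussian, let $|Y|\le1$, and let $\mathscr F$ be as in* (a), (b) *or* (c). *Put $A=\exp(C\log^2(2kL/\varepsilon))$. From two rounds of observations, in time polynomial in $d,A,1/\delta$, one can compute a sum $h$ of at most $A$ polynomial ridge functions such that with probability at least $1-\delta$*

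$$\|f-h\|\le\inf_{F\in\mathscr F}\|f-F\|+\varepsilon.$$

PROOF. Take $k'$ and $m$ from (8); they do not depend on $d$. Put $K=k'(m+1)$ and $\beta=\varepsilon^2/24$. After rescaling $\varepsilon$, it suffices to obtain

$$\|f-h\|^2\le\|f-F\|^2+24\beta\tag{9}$$

for all $F\in\mathscr R_{k',m}$ with $\|F\|\le2$. We use Lemma 1 twice, each time with failure probability $\delta/2$. Each time we replace its output $G$ by $\Pi_mG$. This preserves $\|G\|\le2$, and it preserves (3) for functions of total degree at most $m$.

The first round reduces the dimension. Take $\eta=\beta/\sqrt K$. The matrix $E\,\nabla G\nabla G^t$ is computable from the matrix product, and its trace is at most $4m$. Let $U$ be the span of its eigenvectors with eigenvalues at least $\eta^2$, or any line if there are none. Then $\dim U\le4mK/\beta^2$. Let a subscript $U$ denote conditional expectation given the projection of $X$ onto $U$. Note that $F_U\in\mathscr R_{k',m}$.

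The function $F$ depends only on the projection onto $U\oplus U'$, for some $U'\perp U$ with $\dim U'\le k'$. The Gaussian Poincaré inequality in the variables of $U'$ gives $\|G_{U\oplus U'}-G_U\|^2\le k'\eta^2$. Therefore

$$|(G,F-F_U)|=|(G_{U\oplus U'}-G_U,F)|\le2\beta.$$

Applying (3) to $F$ and to $F_U$ gives $|(f,F-F_U)|\le6\beta$. Since $\|F_U\|\le\|F\|$,

$$\|f-F_U\|^2\le\|f-F\|^2+12\beta.$$

For a function $h$ on $U$ we have $\|f-h\|^2=\|f-f_U\|^2+\|f_U-h\|^2$. A response with regression function $f_U$ is obtained by drawing the coordinates in $U^\perp$ afresh for each observation. We may therefore assume that $d\le4mK/\beta^2$, and it remains to prove (9) with $12\beta$ in place of $24\beta$.

Let $\gamma$ be the constant of Lemma 3 for these $d,k',m,\beta$. Then $1/\gamma\le\exp(C\log^2(2kL/\varepsilon))$. Put $K'=K+\lceil4(m+1)^2/\gamma^2\rceil$, and obtain a new $G$ from the second round with $\eta=\beta/\sqrt{K'}$.

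We now approximate $G$ greedily, starting from $h=0$. While $R=G-h$ is nonzero, run the procedure of Lemma 3 on $R$. If its output satisfies $|(R,\phi)|\ge\gamma$, accept it, and let $h$ be the projection of $G$ onto the span of all outputs accepted so far. Otherwise stop.

Each acceptance lowers $\|R\|^2$ by at least $\gamma^2$, so there are at most $4/\gamma^2$ of them. The final $h$ is a sum of at most $4(m+1)/\gamma^2$ ridge functions. It has rank at most $K'$ and norm at most 2. All widths, and hence the running time, obey the stated bound.

On stopping, $(G-h,h)=0$, and Lemma 3 implies $(G-h,F)\le2\beta$. By (3), $|(f-G,F-h)|\le4\beta$. Thus $(f-h,F-h)\le6\beta$, and

$$\|f-h\|^2\le\|f-F\|^2+2(f-h,F-h)\le\|f-F\|^2+12\beta.\qquad\square$$

The expansion of Theorem 3 can be turned into a network with one hidden layer. Let $\sigma$ have bounded derivatives of all orders, and suppose that $\sigma^{(j)}(t_0)\ne0$ for all $j\ge0$ at some point $t_0$. The logistic function is an example. The $j$th difference quotient of $b\mapsto\sigma(bs+t_0)$ at $b=0$ converges to $s^j\sigma^{(j)}(t_0)$ in Gaussian $L_2$. So $m+1$ neurons reproduce each polynomial profile to any desired accuracy, possibly with very large weights.

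The exponents in our time bounds are large and have not been optimized. We do not know whether the length and running time in Theorem 3 can be made polynomial.

## REFERENCES

[1] BACH, F. (2017). Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* **18**(19) 1–53.

[2] BAKSHI, A., BOSTANCI, J., KRETSCHMER, W., LANDAU, Z., LI, J., LIU, A., O'DONNELL, R. and TANG, E. (2025). Learning the closest product state. In *Proc. 57th ACM Symposium on Theory of Computing*.

[3] BANACH, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* **7** 36–44.

[4] BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[5] CHEN, S., KLIVANS, A. R. and MEKA, R. (2021). Efficiently learning one hidden layer ReLU networks from queries. In *Advances in Neural Information Processing Systems* **34**.

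[6] DIAKONIKOLAS, I., KANE, D. M., KONTONIS, V., TZAMOS, C. and ZARIFIS, N. (2024). Agnostically learning multi-index models with queries. In *Proc. 65th IEEE Symposium on Foundations of Computer Science*.

[7] FORNASIER, M., VYBÍRAL, J. and DAUBECHIES, I. (2021). Robust and resource efficient identification of shallow neural networks by fewest samples. *Inf. Inference* **10** 625–695.

[8] FRIEDMAN, J. H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

[9] GOPALAN, P., KLIVANS, A. R. and MEKA, R. (2012). Learning functions of halfspaces using prefix covers. In *Proc. 25th Conference on Learning Theory*.

[10] HARROW, A. W. and MONTANARO, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60** Article 3.

[11] JONES, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

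[12] JONES, L. K. (1997). The computational intractability of training sigmoidal neural networks. *IEEE Trans. Inform. Theory* **43** 167–173.

[13] KUSHILEVITZ, E. and MANSOUR, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* **22** 1331–1348.

[14] NOUY, A. (2019). Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.* **141** 743–789.

[15] OSELEDETS, I. V. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* **33** 2295–2317.

[16] SIEGEL, J. W. and XU, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.

[17] SOBOL', I. M. (1993). Sensitivity estimates for nonlinear mathematical models. *Math. Modeling Comput. Experiment* **1** 407–414.

[18] SONG, M. J., ZADIK, I. and BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems* **34**.

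[19] YE, N. and BARTLETT, P. (2017). Approximate and stochastic greedy optimization. arXiv:1705.09396.

[20] ZHANG, T. (2003). Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inform. Theory* **49** 682–691.
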